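# The cost of an unknown reference parameter in multi-stage optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally optimal design for a nonlinear model depends on the unknown parameter and has to be learned in stages. We determine the asymptotically minimal cost of this learning when the number $n$ of experiments is fixed in advance. The loss is $n$ times the expected gap to the locally optimal criterion value, averaged over a continuous prior density. We treat smooth identifiable models with Gaussian errors and Kiefer's $\Psi_p$-criteria with $0\le p<\infty$. The optimal designs are assumed to be non-degenerate, with a support point that moves with the parameter. With $B\ge2$ stages, the minimal loss is $(c_B+o(1))n^{1/B}$, where $c_B>0$ is given by an explicit recursion. With arbitrarily many stages, and under additional identifiability and coupling conditions, it is $(c_\infty+o(1))\log n$, where $c_\infty$ comes from a deterministic periodic control problem. Sampling in fixed positive proportions, including the locally optimal ones, is then suboptimal unless a certain matrix is symmetric: it is better to visit the support points cyclically. In an example with $d$ parameters, this divides the loss by at least $d/e$. For the A-criterion and smooth priors, the same minimal losses govern the actual mean squared error.

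## 1 Introduction

This paper deals with the design of experiments for nonlinear models $y=f(x,\theta)+\varepsilon$. The input $x$ is chosen from a design space $X$, the parameter $\theta\in\Theta\subset\mathbb R^d$ is unknown, and $\varepsilon$ is a standard normal vector. (A known error covariance can be absorbed into $f$.) The information in a design $\xi$, that is, a probability measure on $X$, is
$$M(\xi,\theta):=\int_X m(x,\theta)\,d\xi(x),\qquad m:=(D_\theta f)^\top D_\theta f .$$

A locally optimal design [3] minimizes a convex criterion $\Psi(M(\xi,\bar\theta))$ at a reference value $\bar\theta$. We denote the minimum by $\Psi^*(\bar\theta)$. Schmid, Seufert and Bortz [16] give algorithms with convergence rates for this problem. They include the two-stage criteria $\Psi(\alpha M^0+(1-\alpha)M)$, which account for experiments already made. There, $\bar\theta$, $M^0$ and $\alpha$ are given. In a laboratory, however, they come from earlier experiments paid for out of the same budget. How should those earlier stages be designed, and how much must be lost to them?

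To make this precise, fix a budget $n$ and draw $\theta$ from a prior $\pi$. A procedure chooses $x_1,\dots,x_n$ in stages, observing the outcomes after each stage. With $\xi^n:=\frac1n\sum_t\delta_{x_t}$, its *loss* is
$$n\,\mathbb E\big[\Psi(M(\xi^n,\theta))-\Psi^*(\theta)\big].\tag{1.1}$$
Up to a normalization, this is the number of experiments wasted through ignorance of $\theta$.

The literature on sequential nonlinear design mostly establishes first-order efficiency, meaning that the gap in (1.1) tends to zero [2, 5, 14]. Finer expansions exist for particular two-stage schemes [4, 11], where a first stage of order $\sqrt n$ appears. The orders $n^{1/B}$ and $\log n$ are familiar from batched bandits [15], stochastic approximation [10] and dynamic pricing [8]. Second-order optimality has been studied for finite parameter sets [7], for two populations [17] and, at the level of rates, for treatment assignment [13]. To our knowledge, the minimum of (1.1) over all procedures has not been determined for general nonlinear models.

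### 1.1 Contributions of this paper

We assume that the model is smooth and identifiable, and that its locally optimal designs are non-degenerate with at least one moving support point (Conditions 2.1 and 2.2). We prove the following.

(i) For each fixed $B\ge2$, the minimal loss over all $B$-stage procedures, with data-dependent stage sizes, is $(c_B+o(1))n^{1/B}$ (Theorem 3.5). The formula (2.3) for $c_B$ also tells how each stage should be designed.

(ii) Under an additional identifiability and coupling assumption (Condition 2.3), the minimal loss over all sequential procedures is $(c_\infty+o(1))\log n$, with $c_\infty$ given by (2.4) (Theorem 3.7).

(iii) Under the same assumptions, a procedure whose sampling proportions converge to a positive limit can be optimal only if the matrix (3.8) is symmetric (Theorem 3.8). So for a known budget, the usual aim of sequential design, convergence to the locally optimal design along the way, is in conflict with minimal loss whenever this symmetry fails. The penalty can be a factor of at least $d/e$ (Section 4.2).

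(iv) For the A-criterion and priors with a smooth square root supported inside $\Theta$, (i) and (ii) also hold for the true mean squared error, minimized over all estimators (Corollary 3.9).

Finite design spaces, singular optimal designs and changes of the support structure within $\Theta$ are not covered. We do not know whether the coupling assumption can be dropped.

The lower bounds use Le Cam's local Gaussian approximation of posteriors [12], and (iv) uses the integration by parts behind the van Trees inequality [6]. That cyclic operation can beat every steady state is a classical theme of periodic control [1].

### 1.2 Conventions on notation

The letters $c,C$ denote positive constants independent of $n$. Vectors are ordered componentwise, $\vee$ is the componentwise maximum, and $\mathbf 1:=(1,\dots,1)$. Symmetric matrices carry the Löwner order, with scalars standing for multiples of the identity. We use $M(\nu,\theta)$ for every finite measure $\nu$ and often suppress the argument $\theta$.

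## 2 Setting and preliminaries

This section states the assumptions, defines the constants $c_B$ and $c_\infty$, and collects some auxiliary estimates.

### 2.1 Setting

**Condition 2.1.**

(i) $X$ is a compact subset of a Euclidean space, and $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior. The prior $\pi$ has a continuous density on $\Theta$.

(ii) The possibly vector-valued model $f$ is $C^\infty$ near $X\times\Theta$, and distinct $\theta\in\Theta$ give distinct functions $f(\cdot,\theta)$ on $X$. The observations are $y_t=f(x_t,\theta)+\varepsilon_t$ with independent standard normal errors.

(iii) $\Psi(M)=-\log\det M$ (the case $p=0$) or $\Psi(M)=(\operatorname{tr}M^{-p})^{1/p}$ with $0<p<\infty$. For singular $M$, we set $\Psi(M)=\infty$.

These criteria are convex and lower semicontinuous [16, Proposition 2.12], and smooth on positive definite matrices. Let $M^*(\theta)$ be the optimal information matrix. The *sensitivity function* and the *gap* are
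$$\psi(\theta,x):=D\Psi(M^*(\theta))\big(m(x,\theta)-M^*(\theta)\big),\qquad \ell(\theta,\xi):=\Psi(M(\xi,\theta))-\Psi^*(\theta).$$
By the equivalence theorem [9], $\psi(\theta,\cdot)$ is non-negative and vanishes on the support of an optimal design. We write $\psi(\theta,\nu):=\int\psi(\theta,x)\,d\nu(x)$ and $\bar\psi(\nu):=\int\psi(\theta,\nu)\,d\pi(\theta)$. By convexity,
$$\ell(\theta,\xi)=\psi(\theta,\xi)+\Delta(M(\xi,\theta)),\qquad \Delta(M):=\Psi(M)-\Psi(M^*)-D\Psi(M^*)(M-M^*)\ge0.\tag{2.1}$$

**Condition 2.2.** The following holds for all $\theta$ in an open convex neighborhood $\Theta'$ of $\Theta$.

(i) The locally optimal design is unique and has a non-singular information matrix. It equals $\xi_\theta=\sum_{i=1}^s w_i^*(\theta)\delta_{z_i(\theta)}$, with distinct points and positive weights that are $C^\infty$ in $\theta$.

(ii) $\psi(\theta,x)\ge c\min_i|x-z_i(\theta)|^2$ for all $x\in X$.

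(iii) Call $i$ *fixed* if $z_i$ is constant and *moving* otherwise, and let $F$ be the set of fixed support points. The space $\mathcal K(\theta):=\bigcap_{z\in F}\ker D_\theta f(z,\theta)$ has constant dimension. (It is $\mathbb R^d$ if $F=\emptyset$.) There is a moving index, and $Dz_i(\theta)|_{\mathcal K(\theta)}\ne0$ for every moving $i$.

Fixed points are typically corners of $X$. The last requirement says that they alone do not reveal where a moving point lies. More generally, we say that a set $S$ of moving indices *locates* a moving index $i$ at $\theta$ if
$$\mathcal K(\theta)\cap\bigcap_{j\in S}\ker D_\theta f(z_j(\theta),\theta)\subset\ker Dz_i(\theta).$$
The next condition is used only when the number of stages is unlimited.

**Condition 2.3.**

(i) If $\theta,\theta'\in\Theta$ and $f(z_i(\theta),\theta')=f(z_i(\theta),\theta)$ for all $i$, then $\theta'=\theta$.

(ii) For $\pi$-almost every $\theta$, every set $S$ that locates some index grows to the set of all moving indices when the indices it locates are repeatedly adjoined.

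Part (ii) excludes, for instance, models that split into unrelated subproblems. It holds if there is only one moving point. It also holds if a set can locate an index only when the intersection above is $\{0\}$.

A *$B$-stage procedure* has times $0=t_0\le t_1\le\dots\le t_B=n$. The time $t_b$ and the points $x_t$ with $t_{b-1}<t\le t_b$ are measurable functions of the first $t_{b-1}$ observations. Let $L_B(n)$ be the infimum of (1.1) over these procedures, and let $L_{\rm seq}(n):=L_n(n)$. Randomization would not lower these infima, since one can condition on it.

### 2.2 Two deterministic planning problems

The cost of a slightly wrong reference value is described by the matrices
$$Q_i(\theta):=\tfrac12\nabla_\theta^2\psi(\theta,x)\big|_{x=z_i(\theta)},\qquad H(\theta):=\tfrac12\nabla^2_\theta\ell(\theta,\xi)\big|_{\xi=\xi_\theta}.$$
Put $m_i:=m(z_i(\theta),\theta)$. For $w\in[0,\infty)^s$, put
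$$M(w):=\sum_iw_im_i,\qquad Q(w):=\sum_iw_iQ_i,\qquad [w]:=\sum_{i\text{ moving}}w_i .$$
For positive definite $A$, define recursively
$$U_2(\theta,A):=\operatorname{tr}(HA^{-1}),\qquad U_{B+1}(\theta,A):=\inf_{w\in(0,\infty)^s}\Big(\operatorname{tr}\big(Q(w)A^{-1}\big)+U_B(\theta,M(w))\Big).\tag{2.2}$$
The $B$-stage constant is
$$c_B:=\inf_\nu\Big(\bar\psi(\nu)+\int U_B\big(\theta,M(\nu,\theta)\big)\,d\pi(\theta)\Big),\tag{2.3}$$
where $\nu$ ranges over the finitely supported positive measures on $X$ with $M(\nu,\theta)>0$ on $\Theta$.

A *schedule* is a finite sequence $w^0\le w^1\le\dots\le w^r=\rho w^0$ in $(0,\infty)^s$ with $\rho>1$. The sequential constant is
$$c_\infty:=\int\lambda\,d\pi,\qquad \lambda(\theta):=\inf_{\text{schedules}}\ \frac1{\log\rho}\sum_{k=0}^{r-1}\operatorname{tr}\big(Q(w^{k+1}-w^k)\,M(w^k)^{-1}\big).\tag{2.4}$$
We call the sum the *cost* of the schedule and the whole quotient its *rate*.

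### 2.3 Some technical preliminaries

For positive definite $A$, let $A^\sharp:=K(K^\top AK)^{-1}K^\top$, where the columns of $K$ form a basis of $\mathcal K(\theta)$. This matrix does not depend on the basis and is antitone in $A$. Block inversion shows that
$$(A+RA')^{-1}\searrow A^\sharp\quad(R\nearrow\infty)\qquad\text{whenever }A'\ge0\text{ and }\ker A'=\mathcal K(\theta).\tag{2.5}$$
Thus $A^\sharp$ is the covariance left after unlimited sampling at the fixed points. Let $d_F(x):=\operatorname{dist}(x,F)$, with $d_F:=1$ if $F=\emptyset$. Conditions 2.1 and 2.2 are assumed in all lemmas below.

**Lemma 2.4.**

(i) We have $Q_i\ge0$, $\ker Q_i=\ker Dz_i$ and $H\ge Q(w^*)$. In particular, $Q_i=0$ for fixed $i$. As $u:=\hat\theta-\theta\to0$,
$$\psi(\theta,z_i(\hat\theta))=u^\top Q_i(\hat\theta)u+O(|u|^3),\qquad \ell(\theta,\xi_{\hat\theta})=u^\top H(\hat\theta)u+O(|u|^3).$$

(ii) We have $\bar\psi(\nu)\ge c\int d_F^2\,d\nu$. On $\mathcal K(\theta)$, the quadratic forms $M(\nu,\theta)$ and $M(w)$ are bounded by $C\bar\psi(\nu)$ and $C[w]$, respectively.

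(iii) If the form $A$ is bounded by $a$ on $\mathcal K(\theta)$, then $\operatorname{tr}(Q(w)A^\sharp)\ge c[w]/a$ and $\operatorname{tr}(HA^\sharp)\ge c/a$.

(iv) The constants $c_B$ and $c_\infty$ are finite and positive.

*Proof.* (i) The functions $\psi(\cdot,z_i(\hat\theta))$ and $\ell(\cdot,\xi_{\hat\theta})$ are non-negative and vanish at $\hat\theta$. This gives $Q_i\ge0$ and the expansions, and (2.1) gives $H\ge Q(w^*)$. Differentiating the identity $(\nabla_\theta\psi)(\theta,z_i(\theta))=0$ yields $\ker Dz_i\subset\ker Q_i$. Conversely, $Q_i\ge c\,Dz_i^\top Dz_i$ by Condition 2.2(ii).

(ii) The moving points stay away from $F$. So near $F$, the bound $\bar\psi(\delta_x)\ge c\,d_F(x)^2$ follows from Condition 2.2(ii). Elsewhere, $\bar\psi(\delta_x)$ is continuous and positive, because no moving point is constant on an open set. The remaining claims follow from $|D_\theta f(x,\theta)h|\le Cd_F(x)|h|$ for $h\in\mathcal K(\theta)$.

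(iii) For orthonormal $K$, we have $A^\sharp\ge KK^\top/a$. For moving $i$, we have $\operatorname{tr}(K^\top Q_iK)\ge c$ by (i), Condition 2.2(iii) and compactness. The bound for $H$ follows from $H\ge Q(w^*)$.

(iv) Finiteness is clear. Since $A^{-1}\ge A^\sharp$, parts (ii) and (iii) give
$$c_B\ge c\inf_{a_1,\dots,a_{B-1}>0}(a_1+a_2/a_1+\dots+1/a_{B-1})=cB.$$
Likewise, a schedule costs at least $c\sum_k([w^{k+1}]-[w^k])/[w^k]\ge c\log\rho$. ∎

**Lemma 2.5.** There is a finite set $X^0\subset X$ whose counting measure $\nu^0$ satisfies $M(\nu^0,\theta)\ge c$ on $\Theta$, and which has the following property. The least-squares estimate $\tilde\theta\in\Theta$ from $k$ rounds of experiments on $X^0$ satisfies
$$\mathbb E|\tilde\theta-\theta|^2\le C/k,\qquad \mathbb P(|\tilde\theta-\theta|>\delta)\le Ce^{-c\delta^2k}.$$

*Proof.* By compactness, finitely many of the sets $\operatorname{supp}\xi_\theta$ together give $M(\nu^0,\cdot)\ge c$. Hence $\sum_{x\in X^0}|f(x,\theta)-f(x,\theta')|^2\ge c|\theta-\theta'|^2$ for nearby $\theta,\theta'$. By identifiability and compactness, adding finitely many points extends this to all pairs. So $|\tilde\theta-\theta|$ is at most a constant times the norm of the averaged errors. ∎

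**Lemma 2.6.** Let $g(x,\cdot)$ be $C^1$ on a compact convex body in $\mathbb R^d$, with $|g|+|D_\theta g|\le\gamma(x)$. For $q>\max\{d,2\}$, every procedure and every $a>0$,
$$\mathbb E\sup\Big\{\Big|\sum_{u\le t}\varepsilon_u\cdot g(x_u,\theta')\Big|^q:\ \theta'\text{ in the body},\ \sum_{u\le t}\gamma(x_u)^2\le a\Big\}\le Ca^{q/2}.$$

*Proof.* Morrey's inequality gives $\sup|G|^q\le C\int(|G|^q+|\nabla G|^q)$ for $C^1$ functions $G$ on the body. Apply it to the sum, and then apply the Burkholder–Davis–Gundy inequality for each $\theta'$ under the integral. ∎

Our algorithms estimate $\theta$ by a Gauss–Newton iteration whose Jacobians are frozen at a reference value.

**Lemma 2.7.** Consider $\bar\theta\in\Theta$ and $N$ experiments $x_t$ with *nominal points* $x_t^\circ$. Suppose that $\bar\theta$, the times $t$ and the nominal points are determined before the first of these experiments, and that
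$$|x_t-x_t^\circ|\le C_0\delta,\qquad A:=\sum_tm(x_t^\circ,\bar\theta)\ge c_0N.$$
Put $J_t:=D_\theta f(x_t^\circ,\bar\theta)$, and let $\Pi$ be the projection onto the closed ball of radius $2\delta$ around $\bar\theta$. For small $\delta$, the map
$$\theta'\mapsto\Pi\Big(\theta'+A^{-1}\sum_tJ_t^\top\big(y_t-f(x_t,\theta')\big)\Big)$$
has a unique fixed point $\hat\theta$ in this ball, the *local estimate*. If $|\bar\theta-\theta|\le\delta$, then, conditionally on $\theta$ and the preceding observations, $\mathbb E|\hat\theta-\theta|^4\le C/N^2$ and
$$\mathbb E\,\psi(\theta,z_i(\hat\theta))\le\operatorname{tr}\big(Q_i(\bar\theta)A^{-1}\big)+\frac CN\Big(\delta+\frac1{\delta^2N}\Big).\tag{2.6}$$
The same bound holds for $\mathbb E\,\ell(\theta,\xi_{\hat\theta})$, with $H$ in place of $Q_i$. The constant $C$ does not depend on $\delta$.

*Proof.* The map inside $\Pi$ has derivative $A^{-1}\sum_tJ_t^\top(J_t-D_\theta f(x_t,\theta'))=O(\delta)$. So it is $\frac12$-Lipschitz on the ball for small $\delta$. It sends $\theta$ to $\theta+\Xi$, where $\Xi:=A^{-1}\sum_tJ_t^\top\varepsilon_t$ has law $\mathcal N(0,A^{-1})$. Hence $u:=\hat\theta-\theta$ satisfies $|u|\le2|\Xi|$.

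If $|\Xi|\le\delta/2$, the projection is inactive at the fixed point and $|u-\Xi|\le C\delta|\Xi|$. Therefore $\mathbb E\,uu^\top=A^{-1}+O(\delta/N+\delta^{-2}N^{-2})$. Now use Lemma 2.4(i) together with $|u|\le3\delta$. ∎

## 3 Multi-stage algorithms and their optimality

We first turn the planning problems into algorithms. We then show that no procedure does asymptotically better.

### 3.1 Algorithms with a fixed and with a growing number of stages

An experiment planned at the estimated position of the $i$-th support point is given the *label* $i$ and the nominal point $z_i(\bar\theta)$. Both algorithms end with the same *final stage*. Given the latest estimate $\hat\theta$, the remaining experiments are placed at the points $z_i(\hat\theta)$ so that the total count of label $i$ becomes $n'w_i^*(\hat\theta)+O(1)$. Here $n'$ is the budget left after Step 1, whose experiments carry no label.

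**Algorithm 3.1.** Input: $\delta>0$, a measure $\nu$ as in (2.3), and a finite list of tuples $(w^2,\dots,w^{B-1})$ of positive vectors.

1. In the first stage, perform $\lceil\log^2n\rceil$ rounds on $X^0$, and $\lceil n^{1/B}\nu(\{x\})\rceil$ further experiments at each $x\in\operatorname{supp}\nu$. Let $\bar\theta$ be the least-squares estimate from the rounds. Let $\hat\theta_1$ be the local estimate from the other experiments, with $x_t^\circ=x_t$. Select the tuple that is best in the minimization defining $U_B(\bar\theta,M(\nu,\bar\theta))$.
2. For $b=2,\dots,B-1$, perform $\lceil n^{b/B}w_i^b\rceil$ experiments at each $z_i(\hat\theta_{b-1})$. Let $\hat\theta_b$ be the local estimate from this stage.
3. Perform the final stage.

For the second algorithm, Condition 2.3(i) and compactness provide a number $\delta'>0$ such that $\max_i|f(z_i(\tilde\theta),\theta)-f(z_i(\tilde\theta),\tilde\theta)|\ge2\delta'$ whenever $|\theta-\tilde\theta|\ge\delta$.

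**Algorithm 3.2.** Input: $\delta>0$, a constant $a$, and a finite list of schedules.

1. Compute the least-squares estimate $\tilde\theta$ from $\lceil\sqrt{\log n}\rceil$ rounds on $X^0$. Perform $\lceil a\log n\rceil$ experiments at each $z_i(\tilde\theta)$. If all their sample means are within $\delta'$ of $f(z_i(\tilde\theta),\tilde\theta)$, set $\bar\theta:=\tilde\theta$. Otherwise, let $\bar\theta$ be the least-squares estimate from $\lceil a\log n\rceil$ new rounds on $X^0$.
2. Select the schedule with the smallest rate at $\bar\theta$ and extend it by $w^{k+r}:=\rho w^k$. Perform $\lceil w_i^0\rceil$ experiments at each $z_i(\bar\theta)$. For $k=0,1,\dots$, compute the local estimate $\hat\theta_k$ from all labeled experiments, and raise the count of each label $i$ to $\lceil w_i^{k+1}\rceil$ by experiments at $z_i(\hat\theta_k)$. Stop before an entry of $w^{k+1}$ would exceed $\frac n2\min_{i,\theta}w_i^*(\theta)$.
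3. Perform the final stage.

This algorithm uses $O(\log n)$ stages.

**Proposition 3.3.** Under Conditions 2.1 and 2.2, $\limsup L_B(n)/n^{1/B}\le c_B$ for every fixed $B\ge2$. If Condition 2.3(i) holds as well, then $\limsup L_{\rm seq}(n)/\log n\le c_\infty$.

*Proof.* The functions $U_B(\cdot,M(\nu,\cdot))$ and $\lambda$ are infima of continuous functions on $\Theta$, hence of countably many such functions. By monotone convergence, their integrals are approximated by the integrals of minima over finite lists. It therefore suffices to attain these latter integrals as $n\to\infty$ and then $\delta\to0$.

In both algorithms, $\mathbb P(|\bar\theta-\theta|>\delta)\le n^{-4}$ for large $n$, provided $a$ is large. This follows from Lemma 2.5 and Gaussian tail bounds. Since $M(\xi^n,\theta)\ge c/n$, we always have $n\ell(\theta,\xi^n)\le Cn^2$. So we may restrict attention to the event $|\bar\theta-\theta|\le\delta$, on which $M(\xi^n,\theta)=M^*(\theta)+O(\delta)+o(1)$.

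As a first step, we treat Algorithm 3.1. Put $\xi':=\xi_{\hat\theta_{B-1}}$. By Lemma 2.7,
$$\mathbb E\Big[\sum_{t\le t_{B-1}}\psi(\theta,x_t)+n\ell(\theta,\xi')\ \Big|\ \theta,\bar\theta\Big]\le n^{1/B}\big(\psi(\theta,\nu)+u(\bar\theta)+O(\delta)+o(1)\big),$$
where $u(\bar\theta)$ is the value of the selected tuple. The sensitivities of the final stage sum to at most $n\psi(\theta,\xi')+O(1)$. In view of (2.1), only the terms $\Delta$ remain to be compared.

Write $M:=M(\xi^n,\theta)$ and $M':=M(\xi',\theta)$. By the choice of the final stage,
$$n|M-M'|\le Ct_1+C\sum_{b=2}^{B-1}n^{b/B}|\hat\theta_{b-1}-\hat\theta_{B-1}|,$$
which is $O(\sqrt n)$ in $L^2$. Moreover, $|M'-M^*|\le C|\hat\theta_{B-1}-\theta|$. Consequently,
$$n\,\mathbb E|\Delta(M)-\Delta(M')|\le Cn\,\mathbb E\big[|M-M'|\,(|M-M'|+|M'-M^*|)\big]=O(n^{1/(2B)}),$$
which is negligible.

As a second step, we treat Algorithm 3.2. In Step 1, the initial rounds have total sensitivity $O(\sqrt{\log n})$. So do, in expectation, the experiments at the points $z_i(\tilde\theta)$, because $\psi(\theta,z_i(\tilde\theta))\le C|\tilde\theta-\theta|^2$. The new rounds are needed with probability $o(1)$. Thus Step 1 contributes $o(\log n)$.

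By (2.6), the $j$-th period of Step 2 contributes at most the cost of the schedule at $\bar\theta$ plus $O(\delta+\delta^{-2}\rho^{-j})$. There are $\log n/\log\rho+O(1)$ periods, and the final stage contributes $O(1)$. Lastly, the $L^2$-norm of $n(M(\xi^n,\theta)-M^*)$ is at most
$$C\log n+C\sum_k|w^{k+1}|\,|w^k|^{-1/2}+C\sqrt n=O(\sqrt n).$$
Hence the term $n\Delta$ in (2.1) contributes $O(1)$. ∎

### 3.2 A basic lower estimate

By the constant rank theorem and compactness, $\Theta$ is, up to a null set, a disjoint union of finitely many small open sets $V$ with the following properties.

- $V$ lies in a closed coordinate cube with smooth coordinates $(\alpha,\beta)$. The functions $f(z,\cdot)$ with $z\in F$ depend only on $\alpha$, and the columns of $K:=\partial\theta/\partial\beta$ form a basis of $\mathcal K(\theta)$. Hence every derivative of $f(x,\cdot)$ that involves $\beta$ is $O(d_F(x))$.
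- $X$ is partitioned into cells $X_1,\dots,X_s$ such that $\psi(\theta,x)\ge c|x-z_i(\theta)|^2$ on $V\times X_i$, and $d_F\ge c$ on the moving cells. One can take the Voronoi cells of the support points at one nearby parameter value.
- Each $m(x,\cdot)$ varies on $V$ by at most $c_*$ in norm, where $c_*>0$ is chosen with $M^*\ge3c_*$ on $\Theta$.

Fix such a set $V$. Let $i(t)$ be the index of the cell containing $x_t$, and let $W_t\in\mathbb N_0^s$ count the first $t$ experiments by cell. These quantities are functions of the data alone. Put
$$D_t:=\sum_{u\le t}d_F(x_u)^2,\qquad I_t:=\sum_{u\le t}K^\top m(x_u,\theta)K .$$

**Lemma 3.4.** For every $\eta>0$ there is a null sequence $(\omega_n)$ with the following property. For large $n$ and every procedure, there is an event $G\subset\{\theta\in V\}$ with $\mathbb P(G)\ge\pi(V)-\omega_n$ such that
$$\mathbb E\big[1_V(\theta)\varphi(\theta)\big]\ge\mathbb E\Big[1_{G\cap\{D_\tau\le N/\eta\}}\Big(\tfrac12\operatorname{tr}\big(\nabla_\beta^2\varphi(\theta)(I_\tau+\eta N)^{-1}\big)-\omega_n\frac\kappa N\Big)^+\Big].\tag{3.1}$$
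Here $\tau\le n$ is any stopping time. The numbers $N\ge(\log n)^{20}$ and $\kappa\ge0$ and the smooth function $\varphi:V\to[0,\infty)$ may depend on the first $\tau$ observations. The second and third derivatives of $\varphi$ must be bounded by $\kappa$.

*Proof.* Put $r:=\log n$. We define $G$ by two requirements. First, the $r^{-7}$-neighborhood of $\theta$ lies in $V$, and the prior density varies on it by a factor $1+o(1)$. By continuity, this excludes only a subset of $V$ of prior mass $o(1)$. Second,
$$\Big|\sum_{u\le t}\varepsilon_u\cdot\partial f(x_u,\theta')\Big|\le r\sqrt{D_t+1}$$
for all $t\le n$, all $\theta'$ in the cube, and all $\beta$-derivatives $\partial$ of order one or two. Apply Lemma 2.6 and Markov's inequality to the $O(r)$ dyadic ranges of $D_t+1$. This shows that the second requirement fails with probability $O(r^{1-q})=o(1)$.

We now give the experimenter extra information. Let $Z$ be an independent standard normal vector conditioned on $|Z|\le r^2$, and put $Y:=\beta+Z/\sqrt{\eta N}$. Condition on the first $\tau$ observations, the event $\theta\in V$, the coordinate $\alpha$, and $Y$. The posterior of $\beta$ is then supported on the ball $|\beta'-Y|\le r^2/\sqrt{\eta N}$. Its density there is proportional to
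$$(1_V\pi)(\alpha,\beta')\;\mathcal L(\beta')\;e^{-\eta N|\beta'-Y|^2/2},\qquad \mathcal L(\beta'):=\prod_{u\le\tau}e^{-|y_u-f(x_u,\alpha,\beta')|^2/2}.$$

Suppose that $G$ occurs, $D_\tau\le N/\eta$ and $|Z|\le r$. Then $S:=\nabla\log\mathcal L(\beta)=O(r\sqrt N)$. For $|h|\le2r^2/\sqrt{\eta N}$, Taylor's theorem gives
$$\log\frac{\mathcal L(\beta+h)}{\mathcal L(\beta)}=S\cdot h-\tfrac12h^\top I_\tau h+O\big(r\sqrt N|h|^2+N|h|^3\big).$$
The error is $O(r^6/\sqrt N)=o(1)$. Put $P:=I_\tau+\eta N$ and $\mu:=\beta+P^{-1}(S+\eta N(Y-\beta))$. Then $\eta N\le P\le CN$, and both $\mu-\beta$ and $\mu-Y$ are $O(r/\sqrt N)$. So the ball of radius $r/\sqrt N$ around $\mu$ lies in the support of the posterior. On this smaller ball, the posterior density is at least $1-o(1)$ times the density of $\mathcal N(\mu,P^{-1})$.

Expand $\varphi$ around $\mu$ on the smaller ball. The constant term is non-negative and the linear term integrates to zero. The Gaussian second moments over the ball are $P^{-1}+o(1/N)$. The cubic remainder, and the replacement of $\mu$ by $\beta$ in the Hessian, each contribute $o(\kappa/N)$. Since $\varphi\ge0$ outside the ball as well, its posterior mean is at least
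$$\Big(\tfrac12\operatorname{tr}\big(\nabla_\beta^2\varphi(\theta)P^{-1}\big)-o(\kappa/N)\Big)^+.$$
Now take expectations. The independent event $|Z|\le r$ has probability $1-o(1)$, and this factor can be absorbed into $\omega_n$. ∎

We will apply the lemma on the part of $G$ where $n\ell(\theta,\xi^n)\le\Lambda$, for some $\Lambda=o(n)$. There, (2.1) gives
$$\sum_{t\le n}|x_t-z_{i(t)}(\theta)|^2\le C\Lambda.\tag{3.2}$$
Use the Cauchy–Schwarz inequality on the moving cells, and $K^\top m(x,\theta)K=O(d_F(x)^2)$ on the fixed cells. This yields
$$D_t\le C([W_t]+\Lambda),\qquad |I_t-K^\top M(W_t)K|\le C\big(\sqrt{[W_t]\Lambda}+\Lambda\big).\tag{3.3}$$
By compactness, lower semicontinuity and the uniqueness of $\xi_\theta$, the design $\xi^n$ is moreover uniformly $o(1)$-close to $\xi_\theta$ in the weak topology. Hence $[W_n]\ge cn$ and $M(\xi^n,\cdot)\ge c_*$ on $V$. Finally, Hessians at critical points transform as quadratic forms, so
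$$\tfrac12\nabla_\beta^2\psi(\theta,x_t)=K^\top Q_{i(t)}K+O(|x_t-z_{i(t)}(\theta)|),\qquad \tfrac12\nabla_\beta^2\ell(\theta,\xi^n)=K^\top HK+o(1).\tag{3.4}$$

### 3.3 The minimal loss for a fixed number of stages

**Theorem 3.5.** Suppose that Conditions 2.1 and 2.2 are satisfied, and fix $B\ge2$. Then
$$\lim_{n\to\infty}\frac{L_B(n)}{n^{1/B}}=c_B .$$

*Proof.* By Proposition 3.3, it suffices to prove the lower bound for procedures with loss $O(n^{1/B})$. Put $\Lambda:=n^{1/B}\log n$. By Markov's inequality, $n\ell(\theta,\xi^n)\le\Lambda$ with probability $1-o(1)$. We include this requirement in $G$. Fix a small $\eta>0$. Below, $c$ and $C$ do not depend on $\eta$, whereas the $O$- and $o$-terms may.

As a first step, we bound the information available after each stage. Let $\nu_n$ be the deterministic counting measure of the first stage. For $2\le b\le B-1$, define
$$\begin{aligned}
N_1&:=\bar\psi(\nu_n)+\eta n^{1/B}, & \tilde\nu&:=\nu_n+\eta N_1\nu^0, & A_1&:=M(\tilde\nu,\theta),\\
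N_b&:=[W_{t_b}]+\Lambda\log n, & \tilde w^b&:=W_{t_b}+\eta^bN_b\mathbf 1, & A_b&:=M(\tilde w^b).
\end{aligned}$$
On $G$, for large $n$ and $1\le b\le B-1$, we have
$$[W_{t_b}]+D_{t_b}\le CN_b,\qquad A_b\ge c\eta^bN_b,\qquad I_{t_b}+c\eta^bN_b\le K^\top A_bK\le CN_b.\tag{3.5}$$
For $b=1$, this follows from Lemma 2.4(ii). For $b\ge2$, it follows from (3.3), since $\Lambda=o(N_b)$.

As a second step, we bound the cost of each stage. For $2\le b\le B-1$, let $\varphi_b$ be the sum of $\psi(\cdot,x_t)$ over the experiments of stage $b$ that lie in moving cells. Put
$$\varphi_B:=n\ell(\cdot,\xi^n)-\sum_{t\le t_{B-1}}\psi(\cdot,x_t)$$
if $M(\xi^n,\cdot)\ge c_*$ on $V$, and $\varphi_B:=0$ otherwise. By (2.1), these functions are non-negative, and on $V$ we have
$$n\ell(\theta,\xi^n)\ge\psi(\theta,\nu_n)+\varphi_2(\theta)+\dots+\varphi_B(\theta).\tag{3.6}$$
Each $\varphi_b$ is determined at time $t_{b-1}$. Apply Lemma 3.4 to it with $\tau=t_{b-1}$, $N=N_{b-1}$, and $c\eta^{b-1}$ in place of $\eta$. We intersect the finitely many resulting events $G$.

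For $b<B$, take $\kappa=CN_b$. By (3.2) and (3.4),
$$\tfrac12\nabla_\beta^2\varphi_b=K^\top Q(W_{t_b}-W_{t_{b-1}})K+o(N_b).$$
By (3.5), replacing $W_{t_b}-W_{t_{b-1}}$ with $\tilde w^b$ changes $\operatorname{tr}(Q(\cdot)A_{b-1}^\sharp)$ by at most $C\eta N_b/N_{b-1}+O(1)$. Also, Lemma 2.4(iii) gives
$$N_b/N_{b-1}\le C\operatorname{tr}\big(Q(\tilde w^b)A_{b-1}^\sharp\big)+O(\log^2n).$$
So on $G$, the integrand on the right of (3.1) is at least
$$(1-C\eta)\operatorname{tr}\big(Q(\tilde w^b)A_{b-1}^\sharp\big)-O(\log^2n).$$

For $b=B$, take $\kappa=Cn$. The Hessians of the subtracted terms in $\varphi_B$ sum to $O(N_{B-1})$ over the moving cells and to $O(\sqrt{n\Lambda})=o(n)$ over the fixed cells. By (3.4), (3.5) and Lemma 2.4(iii), the integrand is at least
$$(1-\eta)\,n\operatorname{tr}(HA_{B-1}^\sharp)-O(1).$$

As a third step, we compare with (2.3). Rescale $\tilde\nu$ by $n^{-1/B}$ and $\tilde w^b$ by $n^{-b/B}$, and add mass $R$ at every fixed point. This added mass affects neither $\bar\psi$ nor $Q$. Let $\nu_R$ be the resulting first-stage measure, and let $u(\theta)$ be the decreasing limit of $U_B(\theta,M(\nu_R,\theta))$ as $R\to\infty$. By (2.2) and (2.5),
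$$\sum_{b=2}^{B-1}\operatorname{tr}\big(Q(\tilde w^b)A_{b-1}^\sharp\big)+n\operatorname{tr}(HA_{B-1}^\sharp)\ge n^{1/B}u(\theta).$$
The function $u$ does not depend on $V$ or on the data. It is bounded uniformly in $n$, because $M(\nu_R,\theta)\ge c\eta^2$. Summing (3.6) over the sets $V$, we find that the loss is at least
$$\bar\psi(\nu_n)+(1-C\eta)\,n^{1/B}\int u\,d\pi-o(n^{1/B}).$$
By monotone convergence, $n^{-1/B}\bar\psi(\tilde\nu)+\int u\,d\pi\ge c_B$. Since $\bar\psi(\nu_n)$ is at most the loss, we also have $\bar\psi(\tilde\nu)\le\bar\psi(\nu_n)+C\eta n^{1/B}$. Letting $n\to\infty$ and then $\eta\to0$ proves the theorem. ∎

### 3.4 The minimal loss for arbitrarily many stages

In the last proof, the extra information was made harmless by shrinking it from stage to stage. This is impossible with unboundedly many stages. The following deterministic lemma takes its place.

A *counting path* is a sequence with $v^0=0$ and $v^{k+1}=v^k+e_{i_k}$, where each $i_k$ is moving. For an integer $T\ge2$, let $\lambda_{\eta,T}(\theta)$ be the infimum, over all counting paths and integers $a\ge1$, of
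$$\frac1{\log T}\sum_{k=a}^{Ta-1}g_k,\qquad g_k:=\operatorname{tr}\big(Q_{i_k}M(v^k+\eta k\mathbf 1)^\sharp\big).$$
This is a bounded, non-negative and upper semicontinuous function of $\theta$.

**Lemma 3.6.** If $\theta$ has the property in Condition 2.3(ii), then
$$\liminf_{T\to\infty}\ \liminf_{\eta\to0}\ \lambda_{\eta,T}(\theta)\ge\lambda(\theta).$$

*Proof.* In this proof, constants may depend on $\theta$, and costs are computed with $M(w)^\sharp$ instead of $M(w)^{-1}$. Every schedule still costs at least $\lambda\log\rho$. To see this, multiply its fixed coordinates by $R$ and use (2.5).

Put $\sigma_0:=\operatorname{tr}(Q(\mathbf 1)M(\mathbf 1)^\sharp)$. Fix a small $\eta_0>0$ and let $\eta\le\eta_0$. Call $k$ *good* if the set $S_k:=\{j:v_j^k\ge\eta_0k\}$ locates some index.

If $k$ is not good, there is a unit vector $h\in\mathcal K$ with $m_jh=0$ for all $j\in S_k$ and $h^\top Q_{i_k}h\ge c$. The constant is uniform because there are only finitely many pairs $(S,i)$. Since $A^\sharp\ge hh^\top/(h^\top Ah)$, we get $g_k\ge c/(\eta_0k)$. We choose $\eta_0$ so small that
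$$g_k\ge\sigma_0/k\qquad\text{whenever $k$ is not good.}\tag{3.7}$$

Let $k_*$ be the last good index in $[a,Ta)$, or $k_*:=a$ if there is none. We build a schedule from $a\mathbf 1$ to $Ta\mathbf 1$ in three parts.

First, follow $v^k\vee a\mathbf 1$ for $k=a,\dots,k_*$. Since $v^k+\eta k\mathbf 1\le(1+\eta T)(v^k\vee a\mathbf 1)$, step $k$ costs at most $(1+\eta T)g_k$.

Second, raise all coordinates to $k_*$. Nothing needs to be done if $k_*=a$. Otherwise, note that if $S$ locates $i$, then $Q_i\le C\sum_{j\in S}m_j$ as forms on $\mathcal K$. Hence
$$\operatorname{tr}\big(Q_iM(w)^\sharp\big)\le C/\min_{j\in S}w_j .$$
By Condition 2.3(ii), the moving coordinates outside $S_{k_*}$ can therefore be raised one at a time, each at cost at most $C/\eta_0$. All moving coordinates are then at least $\eta_0k_*$, and raising the remaining coordinates also costs at most $C/\eta_0$.

Third, pass from $k\mathbf 1$ to $(k+1)\mathbf 1$ for $k=k_*,\dots,Ta-1$. Step $k$ costs $\sigma_0/k$, which by (3.7) is at most $g_k$ for $k>k_*$.

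Altogether, $\lambda\log T\le(1+\eta T)\sum_kg_k+C$, with $C$ independent of $a$, $T$, $\eta$ and the path. The assertion follows. ∎

**Theorem 3.7.** Suppose that Conditions 2.1, 2.2 and 2.3 are satisfied. Then
$$\lim_{n\to\infty}\frac{L_{\rm seq}(n)}{\log n}=c_\infty .$$

*Proof.* By Proposition 3.3, it suffices to prove the lower bound for procedures with loss $O(\log n)$. Put $\Lambda:=\log^2n$ and $N_0:=\lceil(\log n)^{20}\rceil$. As before, we include the requirement $n\ell(\theta,\xi^n)\le\Lambda$ in $G$.

The experiments in moving cells define a counting path. For each $t<n$, apply Lemma 3.4 with $\tau=t$, $N=\max\{[W_t],N_0\}$, and $c\eta$ in place of $\eta$. Take $\varphi=\psi(\cdot,x_{t+1})$ and $\kappa=C$ if $i(t+1)$ is moving and $[W_t]\ge N_0$. Take $\varphi=0$ and $\kappa=0$ otherwise.

For $k=[W_t]\ge N_0$, (3.3) gives $D_t\le Ck$ and $I_t+c\eta k\le K^\top M(v^k+\eta k\mathbf 1)K$ on $G$. The error terms $\omega_n\kappa/N$ sum to $o(\log n)$. By (3.2) and the Cauchy–Schwarz inequality, the errors coming from (3.4) sum to $O(\sqrt{\Lambda/N_0})$. Hence
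$$\mathbb E\Big[1_V\sum_{t\le n}\psi(\theta,x_t)\Big]\ge\mathbb E\Big[1_G\sum_{k=N_0}^{[W_n]-1}g_k\Big]-o(\log n).$$
On $G$, we have $[W_n]\ge cn$. So the range of summation contains $(1-o(1))\log n/\log T$ disjoint intervals $[a,Ta)$. Summing over $V$ and using (2.1), we obtain
$$\liminf_{n\to\infty}\frac{L_{\rm seq}(n)}{\log n}\ge\int\lambda_{\eta,T}\,d\pi$$
for all $T$ and all small $\eta$. Lemma 3.6 and two applications of Fatou's lemma finish the proof. ∎

### 3.5 Suboptimality of constant proportions

Let $w(\theta)$ be a measurable family of positive probability vectors. We say that a sequence of procedures has *limiting proportions* $w$ if the following holds for every $a\in(0,1)$: the empirical design of the first $\lfloor n^a\rfloor$ experiments tends weakly to $\sum_iw_i(\theta)\delta_{z_i(\theta)}$, in probability. Every scheme that ignores the budget and converges to the locally optimal design has limiting proportions $w^*$.

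For $w\in(0,\infty)^s$, put
$$\sigma(w):=\operatorname{tr}\big(Q(w)M(w)^{-1}\big),\qquad a_{ij}(w):=\operatorname{tr}\big(Q_iM(w)^{-1}m_jM(w)^{-1}\big).\tag{3.8}$$
We call the design *saturated* if $s=d$ and each $m_i=h_ih_i^\top$ has rank one. In this case, let $(u_j)$ be the basis dual to $(h_j)$ and put $q_{ij}:=u_j^\top Q_iu_j$. Then $\operatorname{tr}(Q_iM(w)^{-1})=\sum_jq_{ij}/w_j$.

**Theorem 3.8.** Suppose that Conditions 2.1 and 2.2 are satisfied.

(i) Procedures with limiting proportions $w$ have loss at least $\big(\int\sigma(w(\theta))\,d\pi-o(1)\big)\log n$.

(ii) For all $\theta$ and $w\in(0,\infty)^s$, we have $\lambda\le\sigma(w)$. The inequality is strict unless the matrix $(a_{ij}(w))$ is symmetric.

(iii) For saturated designs, $\lambda\ge\sum_{i,j}\sqrt{q_{ij}q_{ji}}$, with equality if $d\le2$. Moreover, $\lambda=\sigma(w)$ if and only if $q_{ij}w_i^2=q_{ji}w_j^2$ for all $i,j$.

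*Proof.* (i) We may assume that the loss is $O(\log n)$. Lemma 3.4 and (3.2)–(3.4) remain valid if all indices are treated as moving, so that $\beta=\theta$, $d_F=1$ and $[W_t]=t$. The argument for Theorem 3.7 then bounds the loss on $V$ from below by
$$\mathbb E\Big[1_G\sum_{t=N_0}^{n-1}\operatorname{tr}\big(Q(W_{t+1}-W_t)\,M(W_t+\eta t\mathbf 1)^{-1}\big)\Big]-o(\log n).$$
Substituting $t=\lfloor n^a\rfloor$ and using dominated convergence gives $\mathbb E[1_V\sum_t|W_t/t-w|/t]=o(\log n)$. So we may replace the inverse above by $t^{-1}M(w+\eta\mathbf 1)^{-1}$. Summation by parts also gives $\sum_t(W_{t+1}-W_t)/t=w\log n+o(\log n)$ in $L^1$ on $\{\theta\in V\}$. Now sum over $V$ and let $\eta\searrow0$.

(ii) Consider a non-decreasing polygonal path $v$ from $w$ to $\rho w$, and the line integral
$$\int\sum_i\operatorname{tr}\big(Q_iM(v)^{-1}\big)\,dv_i.\tag{3.9}$$
Fine subdivisions of the path are schedules whose costs tend to (3.9). Along the ray through $w$, the integral equals $\sigma(w)\log\rho$. Hence $\lambda\le\sigma(w)$.

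Now pass from $w$ to $(1+h)w$ by raising one coordinate at a time, in an order $\prec$. The integral becomes
$$h\sigma(w)-h^2\Big(\sum_{j\prec i}a_{ij}w_iw_j+\tfrac12\sum_ia_{ii}w_i^2\Big)+O(h^3).$$
Averaged over all orders, the bracket equals $\frac12\sum_{i,j}a_{ij}w_iw_j=\sigma(w)/2$. If $a_{ij}\ne a_{ji}$, then swapping $i$ and $j$ in an order where they are adjacent changes the bracket. So it exceeds $\sigma(w)/2$ for some order. For this order and small $h$, the integral is less than $\sigma(w)\log(1+h)$.

(iii) By antitonicity of the inverse, a schedule costs at least the integral (3.9) along its linear interpolation. In the saturated case, this integral is $\sum_{i,j}q_{ij}\int dv_i/v_j$. The diagonal terms equal $q_{ii}\log\rho$. For $i\ne j$, put $\phi:=q_{ij}v_i/v_j+q_{ji}v_j/v_i$. Then
$$q_{ij}\frac{dv_i}{v_j}+q_{ji}\frac{dv_j}{v_i}=\frac\phi2\,d\log(v_iv_j)+\frac12\,d\phi .$$
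The function $\phi$ is at least $2\sqrt{q_{ij}q_{ji}}$ and has the same value at both ends of the path. So the pair contributes at least $2\sqrt{q_{ij}q_{ji}}\log\rho$, which proves the lower bound. For $d\le2$, this bound equals $\inf_w\sigma(w)$.

Finally, $a_{ij}=q_{ij}/w_j^2$, so the stated equations express the symmetry of $(a_{ij})$. They are necessary by (ii). If they hold, then $\sigma(w)=\sum_{i,j}q_{ij}w_i/w_j$ equals the lower bound. ∎

The equations in (iii) force $q_{ij}q_{jk}q_{ki}=q_{ji}q_{kj}q_{ik}$ for all $i,j,k$, as in Kolmogorov's criterion for reversible Markov chains. Suppose that one of these identities fails on a set of positive prior mass and that Condition 2.3(i) holds. Then, by Proposition 3.3, no procedure with positive limiting proportions is asymptotically optimal.

### 3.6 The mean squared error

Criteria based on $M(\xi,\theta)$ are usually justified by linearizing the model [16, Section 2.1]. The next result shows that this approximation does not affect our constants.

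**Corollary 3.9.** Let $\Psi(M)=\operatorname{tr}M^{-1}$. Suppose that the prior density is the square of a $C^\infty$ function with compact support in the interior of $\Theta$. Then Theorems 3.5 and 3.7 remain true when (1.1) is replaced by
$$n^2\,\mathbb E|\hat\theta-\theta|^2-n\int\Psi^*\,d\pi\tag{3.10}$$
and the infimum is also taken over all estimators $\hat\theta$.

*Proof.* As a first step, we derive an identity for (3.10). Choose $c'\le c_*$ with $1/c'\ge\max\Psi^*+\max\psi+1$. Choose a smooth function $g$ on $\mathbb R$ with $g(t)=1/t$ for $t\ge c'$ and $1/c'\le g(t)\le1/t$ for $0<t\le c'$. Put
$$M_n:=M(\xi^n,\theta),\qquad \Gamma:=g(M_n),\qquad \tilde\ell:=\operatorname{tr}(2\Gamma-\Gamma^2M_n)-\Psi^*(\theta).$$
The quantity $\tilde\ell$ is bounded. It equals $\ell(\theta,\xi^n)$ if $M_n\ge c'$, and it is at least $\max\psi+1$ otherwise. By the strong convexity of $\Psi$ on bounded sets [16, Corollary 2.14], $|\Gamma^2-(M^*)^{-2}|^2\le C\tilde\ell$.

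Let $\mathcal L$ be the full likelihood and $S:=\nabla\log\mathcal L$. Then $\nabla^2\mathcal L/\mathcal L=SS^\top-nM_n+Z_n$, where $Z_n:=\sum_t\varepsilon_t\cdot\nabla_\theta^2f(x_t,\theta)$. Put $u:=\hat\theta-\theta$, $\chi:=nu-\Gamma S$ and $b:=\pi^{-1}\operatorname{div}(\pi\Gamma)$. The assumption on the prior gives $\mathbb E|b|^2\le C$. The first two $\theta$-derivatives of $\Gamma$ are bounded, so integration by parts in $\theta$ yields
$$\mathbb E[u\cdot\Gamma S]=\mathbb E[\operatorname{tr}\Gamma-u\cdot b],\qquad \mathbb E[b\cdot\Gamma S]=O(1),\qquad \mathbb E|\Gamma S|^2=\mathbb E\operatorname{tr}\big(\Gamma^2(nM_n-Z_n)\big)+O(1).$$
Given $\theta$, the matrix $Z_n$ is centered with $\mathbb E|Z_n|^2\le Cn$. Hence
$$\mathbb E\operatorname{tr}(\Gamma^2Z_n)=\mathbb E\operatorname{tr}\big((\Gamma^2-(M^*)^{-2})Z_n\big)=O\big((n\mathbb E\tilde\ell)^{1/2}\big).$$
Expanding $|nu|^2=|\chi|^2+2nu\cdot\Gamma S-|\Gamma S|^2$, we find that (3.10) equals
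$$n\,\mathbb E\tilde\ell+\mathbb E|\chi-b|^2+O\big(1+(n\mathbb E\tilde\ell)^{1/2}\big).\tag{3.11}$$

As a second step, we prove the lower bounds. We may assume that $\hat\theta\in\Theta$. The lower-bound proofs of both theorems apply to $n\mathbb E\tilde\ell$. Indeed, $n\tilde\ell\le\Lambda$ implies $\tilde\ell=\ell$ for large $n$. If $\tilde\ell\ne\ell$, then $\varphi_B=0$ and $n\tilde\ell\ge\sum_t\psi(\theta,x_t)$. Now use (3.11).

As a third step, we prove the upper bounds. Run Algorithm 3.1 or 3.2, let $\check\theta$ be the local estimate from the final stage, and take one scoring step:
$$\hat\theta:=\check\theta+\big(nM(\xi^n,\check\theta)\big)^{-1}S(\check\theta).$$
If $|\bar\theta-\theta|\le\delta$, then $\Gamma=M_n^{-1}$, and Taylor's theorem gives
$$|\chi|\le C|\check\theta-\theta|\Big(n|\check\theta-\theta|+|S(\theta)|+\sup_{\theta'}\Big|\sum_t\varepsilon_t\cdot\nabla_\theta^2f(x_t,\theta')\Big|\Big).$$
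Here $\theta'$ ranges over the closed $2\delta$-neighborhood of $\Theta$. By Lemmas 2.6 and 2.7, the right side is bounded in $L^2$. The complementary event has probability at most $n^{-4}$, and $\chi=O(n)$ in $L^4$. Thus $\mathbb E|\chi|^2=O(1)$, and (3.11) reduces the claim to Proposition 3.3. ∎

## 4 Application examples

We evaluate the sequential constant in a classical model, and then show that cyclic sampling can gain an arbitrarily large factor.

### 4.1 An application with a first-order reaction

Let $f(x,\theta)=\theta_1e^{-\theta_2x}$ on $X=[0,b]$, with $\Theta\subset(0,\infty)\times(1/b,\infty)$ and the D-criterion. The design with equal weights at $z_1=0$ and $z_2=1/\theta_2$ has sensitivity
$$\psi=2e^{-2v}\big(e^{2v}-(1-v)^2-e^2v^2\big),\qquad v:=\theta_2x .$$
The bracket has a positive third derivative, so it has at most three zeros counted with multiplicity. These are a simple zero at $0$ and a double zero at $1$. Hence this design is the unique optimum, and Condition 2.2(ii) holds.

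The point $z_1$ is fixed, $\mathcal K=\mathbb Re_2$, and the responses at the two support points determine $\theta$. So Conditions 2.1–2.3 are satisfied. We obtain $Q_2=2(1-e^{-2})\theta_2^{-2}e_2e_2^\top$, and therefore
$$q_{11}=q_{12}=0,\qquad q_{22}=\frac{2(e^2-1)}{\theta_1^2},\qquad q_{21}=e^{-2}q_{22}.$$
Theorems 3.7 and 3.8 give
$$L_{\rm seq}(n)\sim2(e^2-1)\int\theta_1^{-2}\,d\pi\;\log n .$$
Schemes with the locally optimal limiting proportions lose at least $1+e^{-2}$ times as much, asymptotically. The gain comes from making the measurements at $x=0$ early.

### 4.2 An application with a ring of coupled signals

Let $d\ge3$, $X=\{1,\dots,d\}\times[-1,1]$ and $\Theta=[-\frac12,\frac12]^d$. With indices taken modulo $d$, consider
$$f((i,z),\theta)=\theta_i\cos(z-\theta_{i+1})$$
and the A-criterion. Equal weights at the points $(i,\theta_{i+1})$ give $m_i=e_ie_i^\top$ and
$$\psi(\theta,(i,z))=q_i\sin^2(z-\theta_{i+1}),\qquad q_i:=d^2(1-\theta_i^2).$$
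So this design is the unique optimum, Condition 2.2 holds with $F=\emptyset$, and $Q_i=q_ie_{i+1}e_{i+1}^\top$.

If $\theta'\in\Theta$ has the same responses as $\theta$ on the support, then $|\theta_i'-\theta_i|\le\frac14|\theta'_{i+1}-\theta_{i+1}|$ for all $i$, and so $\theta'=\theta$. Moreover, $\{i+1\}$ locates $i$. Thus Conditions 2.1 and 2.3 hold as well.

Let $\gamma(\theta)$ be the geometric mean of the $q_i$. For all positive $w$,
$$\sigma(w)=\sum_iq_i\frac{w_i}{w_{i+1}}\ge d\gamma .$$
Now choose $a_i>0$ with $q_ia_i/a_{i+1}=\gamma$ and write $w_i=a_iv_i$. Raising $v_i$ by $h$ then costs $\gamma h/v_{i+1}$. Start from $v_i=e^{1-i}$ and multiply $v_d,v_{d-1},\dots,v_1$ by $e^d$, one after the other. Each move costs $\gamma(e-e^{1-d})$, and $\log\rho=d$. Hence $\lambda<e\gamma$, and
$$L_{\rm seq}(n)\le\Big(e\int\gamma\,d\pi+o(1)\Big)\log n .$$
By Theorem 3.8(i), every procedure with positive limiting proportions asymptotically loses at least $d/e$ times as much.
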